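# A Short Proof of Physics-Guided Barrier Synthesis for Polynomial Systems via Test Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract—**Ashoori, Aminzadeh, Nejati, and Lavaei showed that four matrix inequalities, built from a noisy trajectory and an approximate physical model, yield a quadratic *robust control barrier certificate* and a safety controller for a discrete-time input-affine polynomial system with bounded disturbances. This note gives a short, self-contained proof of their theorem. We evaluate the main inequality at *one vector*, formed from the current and next states, and add a scalar bound on the disturbance. The sum is the required decay condition. The proof uses no Schur complement, dilation, or matrix square root, and it keeps every constant. It also weakens the hypothesis on the unsafe set, which as originally stated forces that set to be empty in dimension two or higher. As in the original result, input constraints are not enforced and the safety horizon is checked after synthesis. An example shows that this check cannot be omitted.

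## I. Introduction

Barrier certificates prove that a dynamical system is safe without computing its trajectories [2]. A certificate is small on the initial states, large on the unsafe states, and unable to grow quickly along the dynamics. When the dynamics are unknown, the last property has to be inferred from measurements and prior knowledge.

**State of the Art.** Ashoori *et al.* [1] make this inference for discrete-time polynomial systems. Their main result [1, Theorem 2] obtains a robust control barrier certificate (R-CBC) and a robust safety controller (R-SC) from any solution of four matrix inequalities. The certificate is $x^\top Px$, whereas the inequalities are written in $P^{-1}$. Their proof connects the two through a chain of matrix reformulations: it splits off the disturbance, transposes a contraction inequality by Schur complements, applies the S-procedure, and performs a dilation. We know of no other proof of the theorem.

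**Central Contribution.** We show that this chain can be bypassed.

(i) We prove [1, Theorem 2], with the same matrix inequalities and constants, by evaluating quadratic forms. The decay condition is the sum of two scalar inequalities, and each level-set condition takes one line. As in [1], the conclusion consists of these three conditions, with the horizon and any input constraints checked separately (cf. Remark 1).

(ii) The proof needs a weaker hypothesis on the unsafe set. That hypothesis admits the exterior of a ball centered at the origin, which [1] intends to allow but which its stated hypothesis excludes in dimension two or higher (cf. Remark 3).

**Existing Relevant Literature.** The setting and the synthesis conditions are due to [1]. Describing the systems consistent with noisy data by a quadratic matrix inequality, and attaching a multiplier to it, is the approach of van Waarde *et al.* [3]. One multiplier per sample is used in [4], and multipliers for data and prior knowledge are combined in [5]. Related multiplier conditions give barrier certificates for stochastic [6] and time-delayed [7] systems.

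The principle behind our test vector is also known. The forms $\frac12x^\top Px$ and $\frac12p^\top P^{-1}p$ are convex conjugates, and conjugacy transfers Lyapunov and dissipation inequalities between a linear system and its transpose; see Goebel *et al.* [8]. Testing a data-based matrix inequality one direction at a time appears, for instance, in [9, Proposition 2]. What we add is an explicit vector that turns the conditions of [1] directly into the decay condition. No result of these works is needed in the proof.

**Organization.** Section II fixes the setting. Section III records what the data and the physical model say about an arbitrary vector. Section IV states and proves the theorem. Section V gives an example, and Section VI concludes.

## II. Problem Description

### A. Notation

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\mathbb I$ for an identity matrix, and $[a;b]$ for vertical stacking. For symmetric matrices, $S\preceq S'$ and $S\prec S'$ mean that $S'-S$ is positive semidefinite and positive definite, respectively. Thus $S\nprec S'$ means that $v^\top Sv\ge v^\top S'v$ for *some* $v\neq0$. A block marked $*$ is determined by symmetry.

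### B. Discrete-Time Nonlinear Polynomial Systems

**Definition 1 (dt-IANPS).** A discrete-time input-affine nonlinear polynomial system has the form

$$
\Sigma:\quad x^+=A\mathcal M(x)+B\mathcal Q(x)u+\omega, \tag{1}
$$

with state $x\in X\subseteq\mathbb R^n$, input $u\in\mathbb R^l$, and disturbance $\omega\in W\subseteq\mathbb R^n$. Here $\mathcal M(x)=\mathcal C(x)x$, and $\mathcal C(x)\in\mathbb R^{m\times n}$ and $\mathcal Q(x)\in\mathbb R^{q\times l}$ are known polynomial matrices. The matrix $\Omega=[A\;\;B]\in\mathbb R^{n\times(m+q)}$ is unknown.

The disturbance obeys

$$
\|\Upsilon\omega\|_2\le\epsilon_\omega,\qquad\forall\omega\in W, \tag{2}
$$

where $\epsilon_\omega>0$ and $\Upsilon$ has full column rank. We set $\Phi=\Upsilon^\top\Upsilon\succ0$.

### C. Robust Control Barrier Certificates

**Definition 2 (R-CBC and R-SC).** Let $X_{\mathbf i},X_{\mathbf u}\subseteq X$ be the initial and unsafe sets. A non-negative function $\mathcal B$ and a state feedback $u$ are an R-CBC and its R-SC, with constants $0<\gamma_{\mathbf i}<\gamma_{\mathbf u}$, $\delta>0$, and $\lambda\in(0,1)$, if

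$$
\mathcal B(x)\le\gamma_{\mathbf i},\qquad\forall x\in X_{\mathbf i}, \tag{3a}
$$

$$
\mathcal B(x)\ge\gamma_{\mathbf u},\qquad\forall x\in X_{\mathbf u}, \tag{3b}
$$

$$
\mathcal B(x^+)\le\lambda\mathcal B(x)+\delta,\qquad\forall x\in X,\ \forall\omega\in W. \tag{3c}
$$

The certificate is valid *over the horizon* $\mathcal T\in\{1,2,\dots\}$ if, in addition,

$$
\delta<(\gamma_{\mathbf u}-\lambda^{\mathcal T}\gamma_{\mathbf i})\frac{1-\lambda}{1-\lambda^{\mathcal T}}. \tag{4}
$$

To see the role of (4), take a trajectory that starts in $X_{\mathbf i}$ and evolves in $X$. Iterating (3c) gives $\mathcal B(x(k))\le\lambda^k\gamma_{\mathbf i}+\delta(1-\lambda^k)/(1-\lambda)$. This bound is monotone in $k$ and lies below $\gamma_{\mathbf u}$ at $k=0$ and $k=\mathcal T$. Hence the trajectory avoids $X_{\mathbf u}$ up to time $\mathcal T$.

**Remark 1 (On the Horizon and the Input Set).** In [1, Definition 2], inequality (4) is listed together with (3), and inputs lie in a set $U$. However, [1, Theorem 2] names no horizon, and its matrix inequalities do not involve $U$. Its proof establishes (3), and the horizon is determined afterwards, in Step 7 of [1, Algorithm 1]. We read the theorem in the same way, with $U=\mathbb R^l$ or any set containing the values of the feedback. Section V shows that (4) does not follow from the hypotheses.

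> **Problem 1.** Derive conditions (3) from the matrix inequalities of [1] directly, without converting them into other matrix inequalities.

## III. Data-Conformity and Physics-Guided Sets

### A. Data-Conformity (DC) Set

An experiment on (1) provides states $x(0),\dots,x(T)$ and inputs $u(0),\dots,u(T-1)$. For $j=1,\dots,T$, let $\overrightarrow{\mathbb X}_j=x(j)$ and $\mathbb Y_j=[\mathcal M(x(j-1));\,\mathcal Q(x(j-1))u(j-1)]$. Then

$$
\overrightarrow{\mathbb X}_j=\Omega\mathbb Y_j+\mathbb W_j \tag{5}
$$

for some unmeasured $\mathbb W_j\in W$. Sample $j$ is encoded by the matrix

$$
\mathcal N_j^{DC}=\begin{bmatrix}\overrightarrow{\mathbb X}_j\overrightarrow{\mathbb X}_j^\top-\epsilon_\omega^2\Phi^{-1}&-\overrightarrow{\mathbb X}_j\mathbb Y_j^\top\\ *&\mathbb Y_j\mathbb Y_j^\top\end{bmatrix}. \tag{6}
$$

### B. Physics-Guided (PG) Set

Physical modeling supplies a nominal matrix $\tilde\Omega$ and a constant $\epsilon_\Omega>0$ with

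$$
\|\Upsilon(\Omega-\tilde\Omega)\|_2\le\epsilon_\Omega. \tag{7}
$$

This information is encoded by

$$
\mathcal N^{PG}=\begin{bmatrix}\tilde\Omega\tilde\Omega^\top-\epsilon_\Omega^2\Phi^{-1}&-\tilde\Omega\\ *&\mathbb I\end{bmatrix}. \tag{8}
$$

The bounds (2) and (7) enter the proof only through the next lemma.

**Lemma 1 (Scalar Form of the Bounds).** Assume (2), (5), and (7). Let $p\in\mathbb R^n$ and $\eta=[p;\Omega^\top p]$. Then

$$
(p^\top\omega)^2\le\epsilon_\omega^2\,p^\top\Phi^{-1}p,\qquad\forall\omega\in W, \tag{9a}
$$

$$
\eta^\top\mathcal N^{PG}\eta\le0,\qquad\eta^\top\mathcal N_j^{DC}\eta\le0,\quad j=1,\dots,T. \tag{9b}
$$

*Proof.* For any matrix $E$ with $n$ rows, $E^\top p=(\Upsilon E)^\top\Upsilon\Phi^{-1}p$. Since $\|\Upsilon\Phi^{-1}p\|_2^2=p^\top\Phi^{-1}p$, it follows that

$$
\|E^\top p\|_2^2\le\|\Upsilon E\|_2^2\;p^\top\Phi^{-1}p.
$$

Taking $E=\omega$ gives (9a). Taking $E=\Omega-\tilde\Omega$ and $E=\mathbb W_j$ gives (9b), because expanding (8) and (6) and using (5) yields

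$$
\begin{aligned}
\eta^\top\mathcal N^{PG}\eta&=\|(\Omega-\tilde\Omega)^\top p\|_2^2-\epsilon_\Omega^2\,p^\top\Phi^{-1}p,\\
\eta^\top\mathcal N_j^{DC}\eta&=(\mathbb W_j^\top p)^2-\epsilon_\omega^2\,p^\top\Phi^{-1}p.\qquad\blacksquare
\end{aligned}
$$

## IV. Physics-Guided Data-Driven Design of R-CBC and R-SC

### A. Synthesis Theorem and Its Proof

Given $\bar P\succ0$ and a polynomial matrix $\bar K(x)\in\mathbb R^{l\times n}$, set $P=\bar P^{-1}$ and

$$
\mathcal B(x)=x^\top Px,\qquad u=\bar K(x)Px,\qquad\bar Z(x)=\begin{bmatrix}\mathcal C(x)\bar P\\ \mathcal Q(x)\bar K(x)\end{bmatrix}. \tag{10}
$$

Since $\bar Z(x)Px=[\mathcal M(x);\mathcal Q(x)u]$, the closed loop satisfies

$$
x^+-\omega=\Omega\bar Z(x)Px. \tag{11}
$$

The following is [1, Theorem 2], with the weaker hypothesis (13b) on the unsafe set.

**Theorem 1 (R-CBC and R-SC Design).** Consider the system (1) under (2), (5), and (7). Let $\bar\gamma_{\mathbf i}>\bar\gamma_{\mathbf u}>0$, $\bar\delta>0$, $\mu>0$, $\lambda\in(0,1)$, $\bar P\succ0$, a polynomial matrix $\bar K(x)$, and functions $\kappa_0,\dots,\kappa_T:\mathbb R^n\to\mathbb R_{\ge0}$ satisfy

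$$
\bar P-\bar\delta(1+\mu^{-1})\epsilon_\omega^2\Phi^{-1}\succeq0, \tag{12a}
$$

$$
\bar P-\bar\gamma_{\mathbf i}\nu_{\mathbf i}\nu_{\mathbf i}^\top\succeq0, \tag{12b}
$$

$$
-\bar P+\bar\gamma_{\mathbf u}\nu_{\mathbf u}\nu_{\mathbf u}^\top\succeq0, \tag{12c}
$$

and, for all $x\in X$,

$$
\begin{bmatrix}\lambda\bar P&0&0\\ *&0&-\bar Z(x)\\ *&*&(1+\mu)^{-1}\bar P\end{bmatrix}
+\kappa_0(x)\begin{bmatrix}\mathcal N^{PG}&0\\ *&0\end{bmatrix}
+\sum_{j=1}^T\kappa_j(x)\begin{bmatrix}\mathcal N_j^{DC}&0\\ *&0\end{bmatrix}\succeq0, \tag{12d}
$$

where $\nu_{\mathbf i},\nu_{\mathbf u}\in\mathbb R^{n\times n}$ are such that

$$
xx^\top\preceq\nu_{\mathbf i}\nu_{\mathbf i}^\top,\qquad\forall x\in X_{\mathbf i}, \tag{13a}
$$

$$
xx^\top\nprec\nu_{\mathbf u}\nu_{\mathbf u}^\top,\qquad\forall x\in X_{\mathbf u}. \tag{13b}
$$

Then $\mathcal B$ and $u$ in (10) satisfy (3) with $\lambda$, $\gamma_{\mathbf i}=\bar\gamma_{\mathbf i}^{-1}<\gamma_{\mathbf u}=\bar\gamma_{\mathbf u}^{-1}$, and $\delta=\bar\delta^{-1}$. They are thus an R-CBC and its R-SC, valid over every horizon for which (4) holds.

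*Proof.* We start with (3c). Fix $x\in X$ and $\omega\in W$, and put $p=Px^+$, so that $p^\top x^+=p^\top\bar Pp=\mathcal B(x^+)$. Evaluate the quadratic form of (12d) at

$$
\xi=\big[\,p;\;\Omega^\top p;\;\lambda(1+\mu)Px\,\big].
$$

The terms with multipliers are non-positive by (9b), so the first term is non-negative. By (11), this reads

$$
\lambda\mathcal B(x^+)-2\lambda(1+\mu)\,p^\top(x^+-\omega)+\lambda^2(1+\mu)\mathcal B(x)\ge0,
$$

or, after division by $\lambda(1+\mu)$,

$$
2p^\top(x^+-\omega)\le\lambda\mathcal B(x)+\frac1{1+\mu}\mathcal B(x^+). \tag{14}
$$

Using $(p^\top\omega-\delta)^2\ge0$, then (9a), and then (12a), we also have

$$
2p^\top\omega\le\delta+\bar\delta(p^\top\omega)^2\le\delta+\bar\delta\epsilon_\omega^2\,p^\top\Phi^{-1}p\le\delta+\frac\mu{1+\mu}\mathcal B(x^+). \tag{15}
$$

The sum of (14) and (15) is $2\mathcal B(x^+)\le\lambda\mathcal B(x)+\delta+\mathcal B(x^+)$, which is (3c).

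For $x\in X_{\mathbf i}$, evaluating (13a) and (12b) at $Px$ gives

$$
\mathcal B(x)^2\le\|\nu_{\mathbf i}^\top Px\|_2^2\le\gamma_{\mathbf i}\mathcal B(x),
$$

and (3a) follows.

For $x\in X_{\mathbf u}$, (13b) provides $v\ne0$ with $\|\nu_{\mathbf u}^\top v\|_2^2\le(v^\top x)^2$. By (12c) and the Cauchy–Schwarz inequality for $v$ and $Px$ in the inner product defined by $\bar P$,

$$
\gamma_{\mathbf u}\,v^\top\bar Pv\le\|\nu_{\mathbf u}^\top v\|_2^2\le(v^\top x)^2\le(v^\top\bar Pv)\,\mathcal B(x).
$$

Dividing by $v^\top\bar Pv>0$ gives (3b). $\blacksquare$

**Remark 2 (On the Test Vector).** The first two blocks of $\xi$ give the multiplier terms the right sign, and the third makes the off-diagonal block of (12d) produce the dynamics (11). For arbitrary $p$, the same two estimates add up to

$$
2p^\top x^+-p^\top\bar Pp\le\lambda\mathcal B(x)+\delta.
$$

The left side is largest at $p=Px^+$, where it equals $\mathcal B(x^+)$. This is the conjugacy mentioned in Section I. The dependence of $\xi$ on the unknown $\Omega$ and $\omega$ is harmless, since a positive semidefinite form is non-negative at every vector.

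**Remark 3 (On the Hypotheses of [1]).** In place of (13b), [1, (24b)] assumes $xx^\top\succeq\nu_{\mathbf u}\nu_{\mathbf u}^\top$ on $X_{\mathbf u}$. This implies (13b), so Theorem 1 contains the original result. The difference matters for $n\ge2$. Condition (12c) makes $\nu_{\mathbf u}\nu_{\mathbf u}^\top$ positive definite, while $xx^\top$ has rank at most one, so the original hypothesis forces $X_{\mathbf u}=\emptyset$. In contrast, for $\nu_{\mathbf u}\nu_{\mathbf u}^\top=r_{\mathbf u}^2\mathbb I$, condition (13b) says exactly that $\|x\|_2\ge r_{\mathbf u}$ on $X_{\mathbf u}$. This is the case intended in [1, Remark 7]. The proof in [1] passes through a negated strict inequality of the same kind, but then replaces it by a semidefinite one.

In addition, [1] imposes (12d) on a set $\tilde X$ that it does not define, and we have read this set as $X$. Our proof is pointwise, so it gives the decay inequality on whichever set (12d) is imposed.

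### B. Comparison with the Original Proof

The table matches the steps of the two arguments, including their preparatory steps.

| Step | Proof in [1] | Present proof |
|---|---|---|
| Disturbance and model bounds | Two Schur complements | One norm estimate (Lemma 1) |
| Effect of $\omega$ on $\mathcal B(x^+)$ | $\sqrt P$, Cauchy–Schwarz, Young's inequality, and a lemma proved by a Schur complement | Line (15) |
| Contraction from (12d) | Schur complement, rewriting as a quadratic matrix inequality in $\Omega$, S-procedure, and dilation | Evaluation at $\xi$ |
| Level sets | Two Schur complements | One line each |

Two ingredients of [1] survive in scalar form. Discarding the multiplier terms is the elementary direction of the S-procedure, and the first step of (15) is Young's inequality for real numbers. The six Schur complement steps, the dilation, and the intermediate matrix inequalities they connect are no longer needed.

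## V. Illustrative Example

This example is not part of the proof. It shows that Theorem 1 applies with a nonempty unsafe set in every dimension, and that (4) has to be checked separately.

For any $n\ge1$, consider

$$
x^+=x_1x+u+\omega,\qquad X=[-1,1]^n,\qquad W=\{\omega:\|\omega\|_2\le\epsilon_\omega\},
$$

with $X_{\mathbf i}=\{x:\|x\|_2\le\frac12\}$ and $X_{\mathbf u}=\{x\in X:\|x\|_2\ge1\}$. Here $\mathcal C(x)=x_1\mathbb I$ and $\mathcal Q(x)=\Upsilon=\mathbb I$. Take $\tilde\Omega=\Omega=[\mathbb I\;\;\mathbb I]$ and $\epsilon_\Omega=\frac14$, and choose

$$
\bar P=\mathbb I,\quad\bar K(x)=-x_1\mathbb I,\quad\lambda=\tfrac12,\quad\mu=1,\quad\kappa_0=4,\quad\kappa_1=\dots=\kappa_T=0,
$$

$$
\nu_{\mathbf i}=\tfrac12\mathbb I,\quad\nu_{\mathbf u}=\mathbb I,\quad\bar\gamma_{\mathbf i}=4,\quad\bar\gamma_{\mathbf u}=1,\quad\bar\delta=(2\epsilon_\omega^2)^{-1}.
$$

Then (13) holds, and (12a)–(12c) hold with equality. For $n=1$, the original hypothesis [1, (24b)] holds as well. To verify (12d), note that $\tilde\Omega\bar Z(x)=0$ and $\|\bar Z(x)\|_2\le\sqrt2$ on $X$. With $d=b-\tilde\Omega^\top a$, the quadratic form of (12d) at $[a;b;c]$ is

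$$
\tfrac14\|a\|_2^2+4\|d\|_2^2-2d^\top\bar Z(x)c+\tfrac12\|c\|_2^2\;\ge\;\Big(2\|d\|_2-\tfrac1{\sqrt2}\|c\|_2\Big)^2\ge0.
$$

Theorem 1 therefore applies for every $\epsilon_\omega>0$, with $\gamma_{\mathbf i}=\frac14$, $\gamma_{\mathbf u}=1$, and $\delta=2\epsilon_\omega^2$.

If $\epsilon_\omega\le\frac12$, then $\delta\le\gamma_{\mathbf u}(1-\lambda)$, and (4) holds for every $\mathcal T$.

If $\epsilon_\omega=1$, a unit disturbance moves the closed loop from $0\in X_{\mathbf i}$ into $X_{\mathbf u}$ in one step. Any constants satisfying (3) for this controller must then obey $\gamma_{\mathbf u}\le\lambda\gamma_{\mathbf i}+\delta$. Consequently, for every $\mathcal T\ge1$,

$$
(\gamma_{\mathbf u}-\lambda^{\mathcal T}\gamma_{\mathbf i})\frac{1-\lambda}{1-\lambda^{\mathcal T}}
=(1-\lambda)\gamma_{\mathbf i}+(\gamma_{\mathbf u}-\gamma_{\mathbf i})\frac{1-\lambda}{1-\lambda^{\mathcal T}}
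\le\gamma_{\mathbf u}-\lambda\gamma_{\mathbf i}\le\delta,
$$

and (4) fails. Hence (4) follows neither from the hypotheses of Theorem 1 nor, taking $n=1$, from those of [1, Theorem 2].

## VI. Conclusion

The synthesis inequalities of [1] imply the three R-CBC conditions by direct evaluation. One test vector and one completed square give the decay condition, and two one-line estimates give the level-set conditions. The argument keeps the original constants and admits nonempty unsafe sets in every dimension. The matrix inequalities are unchanged, so the sum-of-squares procedure of [1], including its final horizon check, applies as it stands.

## References

[1] M. H. Ashoori, A. Aminzadeh, A. Nejati, and A. Lavaei, "Data-efficient control of polynomial systems via physics-guided quadratic constraints," arXiv:2508.01315, 2025.

[2] S. Prajna and A. Jadbabaie, "Safety verification of hybrid systems using barrier certificates," in *Hybrid Systems: Computation and Control*, 2004.

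[3] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Transactions on Automatic Control*, vol. 67, 2022. arXiv:2006.00870.

[4] A. Bisoffi, C. De Persis, and P. Tesi, "Trade-offs in learning controllers from noisy data," *Systems & Control Letters*, vol. 154, 2021.

[5] J. Berberich, C. W. Scherer, and F. Allgöwer, "Combining prior knowledge and data for robust controller design," *IEEE Transactions on Automatic Control*, vol. 68, 2023. arXiv:2009.05253.

[6] A. Lavaei, "Data-driven stochastic control: Foundations and guarantees," arXiv:2507.23280, 2025.

[7] O. Akbarzadeh, M. H. Ashoori, A. Nejati, and A. Lavaei, "A data-driven Krasovskii-based approach for safety controller design of time-delayed uncertain polynomial systems," arXiv:2601.20298, 2026.

[8] R. Goebel, A. R. Teel, T. Hu, and Z. Lin, "Dissipativity for dual linear differential inclusions through conjugate storage functions," in *Proceedings of the IEEE Conference on Decision and Control*, 2004.

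[9] H. Huang, M. K. Camlibel, and H. J. van Waarde, "A new noise model for data-driven control: Generalized Frobenius norm bounds," arXiv:2606.28557, 2026.
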